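\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm,esint}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BC}{\mathsf{BC}}
\newcommand{\MA}{\mathsf{M}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\loc}{\mathrm{loc}}
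\renewcommand{\d}{\,\mathrm{d}}

\title{Fixed-Reference Entropic Wasserstein Barycenters of Smooth Densities Converge Smoothly on an Open Set of Full Mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fixed-reference entropy-regularized barycenter has a continuous positive
density for each regularization parameter $\epsilon>0$. We show that this
regularity survives the limit $\epsilon\to0$ on an open set of full mass. The
cost is quadratic on $\R^d$. The finitely many input densities are compactly
supported, and each is positive and locally $C^s$ on an open set carrying its
mass, where $s>0$ is not an integer. The reference has a smooth positive
density on a convex body containing the supports. We find an open set
carrying the unregularized barycenter on which, uniformly in $\epsilon$, the
logarithm of the regularized density is locally bounded in $C^s$ and the
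gradients of the dual potentials are locally bounded in $C^{s+1}$. For smooth
inputs, the densities and transport maps therefore converge there with all
their derivatives. Neither convexity of the supports nor regularity of the
limiting barycenter is assumed. If the inputs are smooth and one of them has
bounded variation, then in every local $C^m$ norm on this set the error is
$O(\epsilon^{a/2})$, and a log-Lipschitz change of reference has effect
$O(\epsilon^{a})$, for every $a<1$. The central step is a Liouville theorem
for the barycentric Schr\"odinger system, which excludes oscillations at the
length scale $\sqrt\epsilon$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

The Wasserstein barycenter of probability measures $\nu_1,\ldots,\nu_p$ is
the measure $\nu_0$ closest to them in mean squared transport distance
\cite{AC}. In practice it is often replaced by an entropic approximation. One
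fixes a reference measure $\eta$ and adds to the $i$th transport cost
$\epsilon$ times the relative entropy of the plan with respect to
$\nu_i\otimes\eta$. Iterative Bregman projections \cite{BCCNP} and the
stochastic dual method of \cite{LGYS} both solve this fixed-reference problem.

Malagoda Gamage \cite{G} proved that its dual has continuous maximizers and
that the regularized barycenter $\nu_\epsilon$ has a continuous, strictly
positive density. That paper leaves open the small-regularization limit and
the comparison of different references. The quantities that one computes are
the density $\rho_\epsilon$ and the gradients of the potentials, so one would
like to know whether they approximate the true density and the true transport
maps pointwise. The explicit formula for $\rho_\epsilon$ gives only
$|\nabla\log\rho_\epsilon|\le C/\epsilon$, which does not decide this.

Earlier work addresses other aspects of the limit. Gaussian inputs can be
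treated explicitly \cite{JCG}. Chizat \cite{Ch} bounds the suboptimality of
regularized barycenters, and Carlier, Delalande, and M\'erigot \cite{CDM} show
how suboptimality controls Wasserstein distance. Carlier, Eichinger, and
Kroshnin \cite{CEK} prove regularity for a related model at fixed
regularization. For transport between two prescribed marginals, Hessian
bounds uniform in $\epsilon$ are due to Chewi and Pooladian \cite{CP} in the
strongly log-concave case and to Gvalani and Koch \cite{GK} in the interior.
These estimates require information on both marginals. In the barycenter
problem the second marginal is the unknown. Its limit satisfies integrability
bounds \cite{AC,BP}, but can have nonconvex support even when the inputs have
convex supports \cite{SW}. Moreover, the potentials solve a coupled system
with no evident comparison principle.

Our main result, Theorem~\ref{thm:main}, gives Schauder estimates of every
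order for this system, uniformly in $\epsilon$. It concerns the quadratic
cost, a smooth positive reference, and compactly supported inputs that are
positive and locally $C^s$ on open sets of full mass. The estimates hold near
each point at which the unregularized optimal maps have a nondegenerate
first-order expansion, in the sense of Definition~\ref{def:regular}. These
points form an open set $\Omega$ with $\nu_0(\Omega)=1$. For smooth inputs we
obtain
\[
\rho_\epsilon\longrightarrow\rho_0\qquad\text{in }C^\infty_\loc(\Omega),
\]
together with smooth convergence of the transport maps. Regularity of $\nu_0$
on $\Omega$ is not assumed; it follows by passing to the limit. For
unregularized transport between two marginals, partial regularity is due to
\cite{FK,DF,GO}.

The proof has three stages. Above the scale $\sqrt\epsilon$ we show that the
transport maps become closer to affine as the scale decreases. This stage
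follows the blow-up scheme of Evans \cite{Ev}, and is related to the
excess-decay arguments of \cite{GO} and to the large-scale theory described in
\cite{GK}. The Caccioppoli inequality that it needs comes from the
geometric-mean formula for the density in \cite{G}. The first stage cannot see
oscillations or defects of size $\sqrt\epsilon$, and these would destroy
pointwise convergence. The second stage excludes them by a Liouville theorem.
The third stage treats the system as a perturbation of a nonlocal elliptic
system with constant coefficients.

Section~\ref{sec:problem} fixes the setting and states the main theorem.
Sections~\ref{sec:large}, \ref{sec:liouville}, and \ref{sec:schauder} carry
out the three stages. Section~\ref{sec:rates} derives rates and compares
references, and Section~\ref{sec:conclusions} lists what remains open.

\section{Classical and Fixed-Reference Barycenters}\label{sec:problem}

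Let $p\ge2$ and let $\lambda_1,\ldots,\lambda_p>0$ have sum one. Fix
$s=m+\alpha$ with $m\ge0$ an integer and $0<\alpha<1$. We write $C^s$ for
$C^{m,\alpha}$ and $[F]_{s,U}$ for the $\alpha$-H\"older seminorm of $D^mF$ on
$U$. Balls written without a center are centered at the origin. We assume
throughout:
\begin{enumerate}
\item[(A1)] $Y\subset\R^d$ is compact and convex with nonempty interior, and
$\eta=r\d y$ is a probability measure on $Y$. The density $r$ is continuous
and positive on $Y$ and smooth in its interior.
\item[(A2)] Each $\nu_i=f_i\d x$ is a probability measure supported in $Y$.
There is an open set $O_i$ with $\nu_i(O_i)=1$ on which $f_i$ is positive and
locally $C^s$.
\end{enumerate}

\subsection{The Classical Problem}

Let $\BC=\min_\nu\sum_i\frac{\lambda_i}{2}W_2^2(\nu_i,\nu)$. We use the
following facts from \cite[Propositions 3.5 and 3.8]{AC}. The minimizer
$\nu_0$ is unique. There are convex functions $u_i^0$ such that
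$S_i=\nabla u_i^0$ is the optimal map from $\nu_i$ to $\nu_0$, and whose
Legendre transforms $w_i^0$ satisfy
\begin{equation}\label{eq:contact}
\sum_i\lambda_iw_i^0(y)\le\tfrac12|y|^2\quad\text{on }\R^d,
\qquad\text{with equality }\nu_0\text{-a.e.}
\end{equation}
Projection onto $Y$ does not increase the costs, so $\nu_0$ is supported in
$Y$.

\begin{definition}[Models and Regular Points]\label{def:regular}
A \emph{model} is a tuple $T$ of affine maps $T_iz=A_iz+b_i$, with $A_i$
symmetric and positive definite, such that $\sum_i\lambda_iT_i=\id$. A point
$y_0$ is \emph{regular} if some model satisfies $T_iy_0\in O_i$ for all $i$
and
\[
\lim_{R\to0}R^{-d-2}\sum_i\int_{B_R(y_0)}|S_i(T_iz)-z|^2\d z=0.
\]
The set of regular points is denoted by $\Omega$.
\end{definition}

The set $\Omega$ does not depend on $\eta$. It lies in the interior of $Y$,
because $y_0=\sum_i\lambda_iT_iy_0$.

\begin{lemma}[Almost Every Point Is Regular]\label{lem:ae}
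The measure $\nu_0$ is absolutely continuous, and $\nu_0$-almost every point
is regular.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the set of equality in \eqref{eq:contact} and let
$y\in\Gamma$. The finite convex function $\sum_i\lambda_iw_i^0$ is touched
from above at $y$ by a smooth function. Hence each $w_i^0$ is differentiable
at $y$, we have $\sum_i\lambda_i\nabla w_i^0(y)=y$, and $w_i^0$ exceeds its
tangent plane at $y$ by at most $|\cdot-y|^2/(2\lambda_i)$. By duality, with
$x=\nabla w_i^0(y)$,
\[
u_i^0(x')\ge u_i^0(x)+y\cdot(x'-x)+\tfrac{\lambda_i}2|x'-x|^2
\qquad\text{for all }x'.
\]
Adding this inequality for two points of $\Gamma$ shows that $\nabla w_i^0$ is
Lipschitz on $\Gamma$. It pushes $\nu_0$ to $\nu_i$ and maps Lebesgue null
subsets of $\Gamma$ to null sets. Thus $\nu_0$ is absolutely continuous.

By Alexandrov's theorem, $\nu_0$-almost every $y_0$ is now a density point of
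$\Gamma$ such that, for all $i$, $\partial w_i^0$ is differentiable at $y_0$,
the point $x_i=\nabla w_i^0(y_0)$ lies in $O_i$, and $\partial u_i^0$ is
differentiable at $x_i$. The matrices $A_i=D^2w_i^0(y_0)$ and $D^2u_i^0(x_i)$
are inverse to each other. Since $y_0$ is a density point of $\Gamma$, we have
$\sum_i\lambda_iA_i=I$. The maps $T_iz=x_i+A_i(z-y_0)$ form the required
model.
\end{proof}

\subsection{The Regularized Problem}

For $0<\epsilon\le1$ we minimize
\[
\mathcal F_\epsilon(\boldsymbol\gamma)
=\sum_i\lambda_i\Big[\int\tfrac12|x-y|^2\d\gamma_i
+\epsilon\KL(\gamma_i\mid\nu_i\otimes\eta)\Big]
\]
over plans $\gamma_i$ with first marginal $\nu_i$ and a common second
marginal. By \cite{G}, the minimizer is unique, and there are continuous
functions $\phi_i$ on $\spt\nu_i$ and $\psi_i$ on $Y$ with
\begin{equation}\label{eq:gibbs}
\gamma_i=e^{(\phi_i(x)+\psi_i(y)-|x-y|^2/2)/\epsilon}\,\nu_i\otimes\eta,
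\qquad \sum_i\lambda_i\psi_i=0.
\end{equation}
Write $\nu_\epsilon=\rho_\epsilon\d y$ for the common marginal. We usually
omit the index $\epsilon$. Put $v_i=\frac12|y|^2-\psi_i-\epsilon\log r$ on
$Y$, and define on $\R^d$
\begin{equation}\label{eq:transforms}
u_i(x)=\epsilon\log\int_Ye^{(x\cdot y-v_i(y))/\epsilon}\d y,
\qquad
w_i(y)=\epsilon\log\int e^{(x\cdot y-u_i(x))/\epsilon}\d\nu_i(x).
\end{equation}
The marginal conditions give $u_i=\frac12|x|^2-\phi_i$ on $\spt\nu_i$, and
\begin{equation}\label{eq:system}
\gamma_i=e^{(x\cdot y-u_i-v_i)/\epsilon}\d\nu_i\d y,\qquad
\epsilon\log\rho=w_i-v_i,\qquad
\sum_i\lambda_iv_i=\tfrac12|y|^2-\epsilon\log r.
\end{equation}
Averaging over $i$ yields the density formula of \cite{G}:
\begin{equation}\label{eq:density}
\epsilon\log(\rho/r)=\sum_i\lambda_iw_i-\tfrac12|y|^2 .
\end{equation}
The functions $u_i$ and $w_i$ are smooth and convex. Their increments are,
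up to scaling, the logarithmic Laplace transforms of the conditional laws
$\gamma_i(\d y\mid x)$ and $\gamma_i(\d x\mid y)$. In particular,
$\epsilon^{j-1}D^ju_i$ and $\epsilon^{j-1}D^jw_i$ are the $j$th cumulants of
these laws.

\begin{lemma}[Weak Convergence]\label{lem:weak}
There are feasible tuples $\boldsymbol\gamma^*$, with common marginal $\nu^*$,
such that $W_1(\nu^*,\nu_0)\le C\epsilon$ and
\[
\BC\le\min\mathcal F_\epsilon\le\mathcal F_\epsilon(\boldsymbol\gamma^*)
\le\BC+C\epsilon\log(2/\epsilon).
\]
As $\epsilon\to0$, $\nu_\epsilon\to\nu_0$ weakly and $\nabla u_i\to S_i$ in
$L^2(\nu_i)$.
\end{lemma}

\begin{proof}
Let $\gamma_i^*(\cdot\mid x)$ be uniform on
$(1-\epsilon)S_i(x)+\epsilon Y\subset Y$. The second marginal does not depend
on $i$. Each point moves by $O(\epsilon)$, and the entropies are at most
$d\log(1/\epsilon)+C$. This proves the estimates. It follows that each weak
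limit of the optimal tuples is optimal for $\BC$, so
$\gamma_i\to(\id,S_i)_\#\nu_i$. Approximating $S_i$ in $L^2(\nu_i)$ by
continuous maps gives $\int|y-S_i(x)|^2\d\gamma_i\to0$. Finally,
$\nabla u_i(x)$ is the mean of $\gamma_i(\cdot\mid x)$.
\end{proof}

\begin{theorem}[Uniform Regularity and Convergence]\label{thm:main}
Assume \textup{(A1)} and \textup{(A2)}. Then $\Omega$ is open and
$\nu_0(\Omega)=1$. On $\Omega$ the measure $\nu_0$ has a positive density
$\rho_0\in C^s_\loc$, and $\nabla w_i^0$ is a $C^{s+1}_\loc$ diffeomorphism
onto an open set $\Omega_i\subset O_i$ with $\nu_i(\Omega_i)=1$. For all
closed balls $K\subset\Omega$ and $K_i\subset\Omega_i$,
\begin{equation}\label{eq:main}
\sup_{0<\epsilon\le1}\Big(\|\log\rho_\epsilon\|_{C^s(K)}
+\sum_i\|\nabla\psi_i\|_{C^{s+1}(K)}
+\sum_i\|\nabla\phi_i\|_{C^{s+1}(K_i)}\Big)<\infty.
\end{equation}
For $0\le s'<s$, as $\epsilon\to0$,
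\begin{align*}
\rho_\epsilon&\to\rho_0&&\text{in }C^{s'}_\loc(\Omega),\\
\id-\nabla\psi_i&\to\nabla w_i^0&&\text{in }C^{s'+1}_\loc(\Omega),\\
\id-\nabla\phi_i&\to S_i&&\text{in }C^{s'+1}_\loc(\Omega_i).
\end{align*}
If $f_i\in C^\infty(O_i)$ for all $i$, the three limits hold in
$C^\infty_\loc$.
\end{theorem}

The exponent $s$ in \eqref{eq:main} cannot be raised, since $\rho_0=f_1$ when
all inputs coincide.

\section{Estimates Above the Entropic Scale}\label{sec:large}

The system is invariant under a change of scale. Given $R>0$ and points with
$y_1=\sum_i\lambda_ix_i$, substitute $x=x_i+Rx'$ and $y=y_1+Ry'$. Keep the
values of $f_i$, $r$, and $\rho$, and set $\epsilon'=\epsilon/R^2$,
\[
v_i'=\frac{v_i-Rx_i\cdot y'-\frac12|y_1|^2}{R^2},\qquad
u_i'=\frac{u_i-x\cdot y_1+\frac12|y_1|^2-d\epsilon\log R}{R^2}.
\]
Then \eqref{eq:transforms}--\eqref{eq:density} hold in the new variables. The
total masses change, but this will play no role.

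Call a model $T$ \emph{$M$-controlled at $(y,R)$} if $B_{8R}(y)\subset Y$ and,
for every $i$,
\begin{gather*}
M^{-1}I\le A_i\le MI,\qquad
M^{-1}\le r,\ f_i\circ T_i\le M\quad\text{on }B_{8R}(y),\\
\nu_i\big(T_i(B_t(y))\big)\le Mt^d\quad\text{for all }t\ge R.
\end{gather*}
Define its excess and the oscillation of the data by
\[
E(y,R;T)=R^{-d-2}\sum_i\int_{B_{8R}(y)}|\nabla u_i(T_iz)-z|^2\d z,
\qquad
\omega=\max_i\operatorname*{osc}_{B_{8R}(y)}f_i\circ T_i,
\]
and put $\delta^2=E+\epsilon/R^2+\omega^2$. These notions are invariant under
rescaling. In the next three lemmas, constants depend only on $d$, the
weights, $M$, and the parameter $\tau$ when it is present.

For the next two lemmas, let $T$ be $M$-controlled at $(0,1)$. In the $i$th
plan we use the coordinate $z=T_i^{-1}x$. The input $\nu_i$ becomes a measure
$\mu_i$ whose density on $B_8$ is $m_i+O(\omega)$, where
$m_i=f_i(T_i0)\det A_i$. Write $|z|_i^2=A_iz\cdot z$ and set
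\[
k_i(z)=u_i(T_iz)-\tfrac12|z|_i^2-\tfrac d2\epsilon\log\epsilon,
\qquad \tilde k_i=k_i-\fint_{B_8}k_i.
\]
Thus $A_i^{-1}\nabla k_i(z)=\nabla u_i(T_iz)-z$ is the conditional mean of
$y-z$ given $z$. Completing the square in \eqref{eq:system} and
\eqref{eq:density}, and using $\sum_i\lambda_iT_i=\id$, we get
\begin{equation}\label{eq:local}
\gamma_i(\d z\mid y)=\frac{\epsilon^{-d/2}}{Z_i(y)}
e^{-(|z-y|_i^2/2+k_i(z))/\epsilon}\mu_i(\d z),
\qquad
\rho=r\prod_iZ_i^{\lambda_i},
\end{equation}
where $Z_i(y)$ is the normalizing factor.

\begin{lemma}[Localization]\label{lem:local}
Let $0<\tau\le\frac12$. If $\delta$ is small enough, then
$|\nabla k_i|\le1$ on $B_7$, $\int_{B_6}|D^2k_i|\le C$, and $\nu(B_4)\le C$.
For $y,z\in B_5$,
\begin{gather}
\int_{|z'-y|>\tau}\big(1+|z'|^2+|\tilde k_i(z')|\big)\,\gamma_i(\d z'\mid y)
\le Ce^{-c/\epsilon},\label{eq:tail-x}\\
\gamma_i\big(\{y':|y'-z|>\tau\}\mid z\big)\le Ce^{-c/\epsilon},
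\label{eq:tail-y}\\
|T_i^{-1}\nabla w_i(y)-y|\le2\tau.\label{eq:mean}
\end{gather}
Moreover,
\begin{equation}\label{eq:energy}
\int_{\{z\in B_6\}\cup\{y\in B_4\}}|y-z|^2\d\gamma_i\le C(E+\epsilon).
\end{equation}
\end{lemma}

\begin{proof}
We have $\|\tilde k_i\|_{H^1(B_8)}\le C\delta$, and
$\tilde k_i+\frac12|z|_i^2$ is convex. Hence
$\|\tilde k_i\|_{C^1(B_7)}\to0$ as $\delta\to0$. Convexity and the divergence
theorem then bound $\int_{B_6}|D^2k_i|$.

Fix $y\in B_5$ and put
$G(z')=\frac12|z'-y|_i^2+\tilde k_i(z')-\tilde k_i(y)$. This function is
convex on $\R^d$ and vanishes at $y$. For small $\delta$ it is at least
$c_0=\tau^2/(4M)$ on $\partial B_\tau(y)$, and at most $c_0/4$ on a smaller
ball of fixed radius. Therefore
$\int e^{-G/\epsilon}\d\mu_i\ge ce^{-c_0/(4\epsilon)}$. Outside $B_\tau(y)$,
convexity gives $G\ge c_0|z'-y|/\tau$, so the weight in \eqref{eq:tail-x} is
at most $CG^2$. The growth bound on $\mu_i$ yields
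\[
\int_{|z'-y|>\tau}G^2e^{-G/\epsilon}\d\mu_i\le Ce^{-c_0/(2\epsilon)}.
\]
This proves \eqref{eq:tail-x}. Since $\epsilon\le\delta^2$, it also gives
\eqref{eq:mean} and $\nu(B_4)\le2\mu_i(B_5)\le C$.

For $|a|\le1$, formula \eqref{eq:transforms} gives
\[
\epsilon\log\int e^{A_ia\cdot(y'-z)/\epsilon}\gamma_i(\d y'\mid z)
=\tfrac12|a|_i^2+k_i(z+a)-k_i(z).
\]
Choose $A_ia$ along the positive and negative coordinate axes, with length a
small multiple of $\tau$. Markov's inequality gives \eqref{eq:tail-y}.

Given $z$, the vector $y-z$ has mean $A_i^{-1}\nabla k_i(z)$ and covariance
$\epsilon D^2u_i(T_iz)$. Integrating over $B_6$ bounds the part of
\eqref{eq:energy} where $z\in B_6$. The remaining part is $O(\epsilon)$ by
\eqref{eq:tail-x}.
\end{proof}

\begin{lemma}[Linearization and Caccioppoli Inequality]\label{lem:cacc}
Put $k=\sum_i\lambda_ik_i$ and $\kappa=\sum_i\|\tilde k_i\|_{L^2(B_8)}$. If
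$\delta$ is small enough, then for $\varphi\in C_c^2(B_4)$ and every $i$,
\begin{equation}\label{eq:linearized}
\int\varphi\d\nu
=m_i\int\big(\varphi+\nabla\varphi\cdot A_i^{-1}\nabla k_i\big)\d z
+O\big(\|\varphi\|_{C^2}(\delta^2+\omega)\big).
\end{equation}
In particular $|m_i-m_1|\le C\delta$. Furthermore,
\begin{equation}\label{eq:cacc}
\int_{B_1}|k|+\sum_i\int_{B_1}|\nabla k_i|^2\le C(\epsilon+\delta\kappa).
\end{equation}
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:local} with $\tau=\frac12$. In
$\int\varphi(y)\d\gamma_i$, discard the region $z\notin B_6$ by
\eqref{eq:tail-x}, expand $\varphi(y)$ to first order at $z$, and bound the
remainder by \eqref{eq:energy}. This gives \eqref{eq:linearized}. A fixed
$\varphi$ with integral one then gives $|m_i-m_1|\le C\delta$.

To prove \eqref{eq:cacc}, we bound $Z_i$ from both sides. Jensen's inequality
on $B_{\sqrt\epsilon}(y)$ shows that, for $y\in B_4$,
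\[
\epsilon\log Z_i(y)\ge-\fint_{B_{\sqrt\epsilon}(y)}k_i-C\epsilon .
\]
Average over $i$ and use \eqref{eq:local} and $\log\rho\le\rho$. We obtain
$\fint_{B_{\sqrt\epsilon}(y)}k\ge-\epsilon\rho(y)-C\epsilon$. In $L^1(B_4)$,
this local average differs from $k$ by at most
$C\epsilon\int_{B_5}|D^2k|\le C\epsilon$. Hence the negative part of $k$
satisfies
\begin{equation}\label{eq:negative}
\int_{B_4}k^-\le C\epsilon.
\end{equation}

In the other direction, for $y\in B_4$,
\[
\int e^{(|z-y|_i^2/4+k_i(z))/\epsilon}\gamma_i(\d z\mid y)
=\frac{\epsilon^{-d/2}}{Z_i(y)}\int e^{-|z-y|_i^2/(4\epsilon)}\d\mu_i(z)
\le\frac C{Z_i(y)}.
\]
Apply Jensen's inequality and average over $i$:
\[
\sum_i\lambda_i\int\big(\tfrac14|z-y|_i^2+k_i(z)\big)\gamma_i(\d z\mid y)
\le C\epsilon-\epsilon\log\rho(y).
\]
Choose $\chi\in C_c^\infty(B_4)$ with $0\le\chi\le1$ and $\chi=1$ on $B_3$.
Integrate against $\chi\rho$ and use $-\rho\log\rho\le1$. With
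$\bar k=\fint_{B_8}k$, the result is
\begin{equation}\label{eq:tested}
\sum_i\lambda_i\int\chi(y)\big(\tfrac14|z-y|_i^2+\tilde k_i(z)\big)\d\gamma_i
+\bar k\int\chi\d\nu\le C\epsilon.
\end{equation}
By \eqref{eq:tail-x}, \eqref{eq:energy}, and the Cauchy--Schwarz inequality,
\[
\int\chi(y)\tilde k_i(z)\d\gamma_i
=\int\chi\tilde k_i\d\mu_i+O(\epsilon+\delta\kappa)
=m_1\int\chi\tilde k_i\d z+O(\epsilon+\delta\kappa).
\]
Also $\int\chi\d\nu=m_1\int\chi+O(\delta)$ by \eqref{eq:linearized}. Insert
these relations and \eqref{eq:negative} in \eqref{eq:tested}:
\[
\sum_i\int\chi(y)|z-y|^2\d\gamma_i+\int\chi|k|
\le C\big(\epsilon+\delta\kappa+\delta|\bar k|\big).
\]
Since $|\bar k|\le C\int\chi|k|+C\kappa$, the last term can be absorbed.

Finally, for $z\in B_1$, split the conditional mean of $y-z$ according to
whether $y\in B_3$. The Cauchy--Schwarz inequality and \eqref{eq:tail-y} give
\[
|\nabla k_i(z)|^2\le C\int\big(\chi(y)+e^{-c/\epsilon}\big)|y-z|^2
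\gamma_i(\d y\mid z).
\]
Integration over $B_1$ and \eqref{eq:energy} prove \eqref{eq:cacc}.
\end{proof}

\begin{lemma}[Excess Decay]\label{lem:decay}
There are $\theta\in(0,\frac18)$, $\delta_1>0$, and $C$ with the following
property. If $T$ is $M$-controlled at $(y,R)$ with excess $E$ and
$\delta\le\delta_1$, then some model $T'$ satisfies
\begin{gather*}
|A_i'-A_i|+R^{-1}|T_i'y-T_iy|\le C\sqrt E,\\
E(y,\theta R;T')\le\theta E+C(\epsilon/R^2+\omega^2).
\end{gather*}
\end{lemma}

\begin{proof}
Rescale so that $(y,R)=(0,1)$. Let $\theta=8^{-J}$, with $J\ge2$ fixed below.
Suppose that the conclusion fails with $C=n$ for a sequence of systems with
$\delta\le1/n$. The choice $T'=T$ has excess at most $\theta^{-d-2}E$ at scale
$\theta$. Its failure forces $(\epsilon+\omega^2)/E\to0$.

Pass to a subsequence along which $A_i$, $m_i$, and $(m_i-m_1)/\sqrt E$
converge, and $\tilde k_i/\sqrt E\to k_i^\infty$ weakly in $H^1(B_8)$ and
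strongly in $L^2(B_8)$. Let $\Delta_i=\operatorname{div}(A_i^{-1}\nabla)$,
formed with the limiting matrix. Since $\kappa\le C\delta$,
Lemma~\ref{lem:cacc} shows that
\[
\sum_i\lambda_ik_i^\infty\qquad\text{and}\qquad
\Delta_ik_i^\infty-\Delta_1k_1^\infty
\]
are constant on $B_1$. Consequently, for any first derivative $\partial$,
\[
\Big(\sum_j\lambda_j\prod_{l\ne j}\Delta_l\Big)\partial k_i^\infty
=\Big(\prod_{l\ne i}\Delta_l\Big)\sum_j\lambda_j\partial k_j^\infty=0
\qquad\text{in }B_1.
\]
The operator on the left has constant coefficients and is elliptic of order
$2p-2$. Interior estimates give $\|k_i^\infty\|_{C^3(B_{1/2})}\le C$.

Let $P_i$ be the second-order Taylor polynomial of $k_i^\infty$ at $0$. Then
$\sum_i\lambda_i\nabla P_i=0$, so $T_i'=T_i-\sqrt E\,\nabla P_i$ is a model
for large $n$. It satisfies the first asserted inequality. Up to an additive
constant, the function associated with $T_i'$ is
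\[
k_i'(z)=k_i\big(z-\sqrt E\,A_i^{-1}\nabla P_i(z)\big)-\sqrt E\,P_i(z)+O(E),
\]
where the last term is a quadratic polynomial with coefficients $O(E)$. Modulo
constants, $k_i'/\sqrt E$ is therefore bounded in $H^1(B_4)$ and converges in
$L^2(B_4)$ to $k_i^\infty-P_i$. This limit is at most $C|z|^3$ in absolute
value on $B_{1/2}$.

For each fixed $j\ge2$ and large $n$, the model $T'$ is $M'$-controlled at
$(0,8^{-j})$, with $M'$ depending only on $M$ and $d$. Put
$a_j=\limsup_nE(0,8^{-j};T')/E$. Then $a_2\le C$. After rescaling $8^{-j}$ to
one, the quantity $\kappa$ is at most $(C8^{-j}+o(1))\sqrt E$. Thus
\eqref{eq:cacc} gives
\[
a_{j+1}\le C8^{-j}\sqrt{a_j},
\]
and induction yields $a_j\le C64^{-j}$. This constant does not depend on $J$
or on the sequence. Choosing $J$ with $C64^{-J}<8^{-J}$ gives a
contradiction.
\end{proof}

\begin{proposition}[Flatness Down to the Entropic Scale]\label{prop:flat}
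Let $y_0\in\Omega$ have model $T^0$, and put $\beta=\min(s,\frac12)$. There is
$M$ such that, for every small $\sigma>0$, one can find $R_0,\epsilon_0>0$ and
$L\ge1$ with the following property. For $\epsilon\le\epsilon_0$,
$y\in B_{R_0}(y_0)$, and $L\sqrt\epsilon\le R\le R_0$, some model $T^{y,R}$ is
$M$-controlled at $(y,R)$ and satisfies
\[
|A_i^{y,R}-A_i^0|\le\sigma,\qquad\delta\le\sigma,\qquad
E(y,R;T^{y,R})\le C\big((R/R_0)^\beta+\epsilon/R^2\big).
\]
The sets $T_i^{y,R}(B_{8R}(y))$ lie in a fixed closed ball in $O_i$, and
$T^{y,R}=T^0$ for $R\ge R_0/8$.
\end{proposition}

\begin{proof}
Near $x_i^0=T_i^0y_0$ the density $f_i$ is H\"older continuous and bounded
above and below. As $\nu_i$ is finite, $\nu_i(B_t(x))\le Ct^d$ for all $t>0$
and all $x$ near $x_i^0$. Hence there is $M$ such that a model is
$M$-controlled at $(y,R)$, with $\omega^2\le CR^\beta$, whenever $R$,
$|y-y_0|$, $|A_i-A_i^0|$, and $|T_iy-x_i^0|$ are below a fixed threshold.

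By regularity of $y_0$ and Lemma~\ref{lem:weak}, we can make
$E_0=E(y,R_0;T^0)$ as small as we wish for all $y\in B_{R_0}(y_0)$, by
choosing first $R_0$ and then $\epsilon_0$. Apply Lemma~\ref{lem:decay}
successively at the scales $R_j=\theta^jR_0\ge L\sqrt\epsilon$. As long as its
hypotheses hold, the excesses satisfy
$E_{j+1}\le\theta E_j+C(\epsilon R_j^{-2}+R_j^\beta)$, and so
\[
E_j\le C\big(\theta^{j\beta}(E_0+R_0^\beta)+\epsilon R_j^{-2}\big),
\qquad
\sum_j\sqrt{E_j}\le C\big((E_0+R_0^\beta)^{1/2}+L^{-1}\big).
\]
The last sum controls the total change of the model. For small $E_0,R_0$ and
large $L$, the hypotheses therefore persist by induction. For
$R_{j+1}<R\le R_j$ use the $j$th model, at the price of a factor
$\theta^{-d-2}$ in the excess.
\end{proof}

From now on, constants denoted by $C$ may depend on the data, $y_0$, and
$\sigma$. They never depend on $\epsilon$.

\begin{corollary}[Bounds at the Entropic Scale]\label{cor:micro}
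For small $\sigma$ and $\epsilon$, we have on $B_{R_0}(y_0)$
\begin{equation}\label{eq:micro}
|D^j\log\rho|+|D^{j+2}v_i|+|D^{j+2}w_i|\le C_j\epsilon^{-j/2},
\qquad j\ge0.
\end{equation}
If $B_R(y)\subset B_{R_0}(y_0)$ and $R\ge L\sqrt\epsilon$, then
\begin{equation}\label{eq:campanato}
\fint_{B_R(y)}|\nabla v_i-T_i^{y,R}|^2\le C(R^{2+\beta}+\epsilon).
\end{equation}
\end{corollary}

\begin{proof}
Rescale $(y,L\sqrt\epsilon)$ to $(0,1)$, so that the parameter becomes
$L^{-2}$. By \eqref{eq:mean}, $\nabla w_i-T_i$ is bounded on $B_5$. For
$y'\in B_4$, the centered law $\gamma_i(\cdot\mid y')$ therefore has a bounded
exponential moment, and its cumulants are bounded. By \eqref{eq:density},
\[
L^{-2}\nabla\log(\rho/r)=\sum_i\lambda_i(\nabla w_i-T_i).
\]
Thus all derivatives of $\log\rho$ of positive order are bounded on $B_4$.
The mass $\nu(B_4)$ is bounded above by Lemma~\ref{lem:local} and below by
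\eqref{eq:linearized}, so $\log\rho$ is bounded too. Undoing the scaling and
using $v_i=w_i-\epsilon\log\rho$ proves \eqref{eq:micro}.

Next apply \eqref{eq:energy} at scale $R$. Jensen's inequality and the lower
bound on $\rho$ give \eqref{eq:campanato} with $w_i$ in place of $v_i$. It
remains to note that $|\nabla v_i-\nabla w_i|\le C\sqrt\epsilon$.
\end{proof}

\section{A Liouville Theorem for the Barycentric System}\label{sec:liouville}

Estimate \eqref{eq:micro} still allows $\rho$ to oscillate by a fixed amount
over distances of order $\sqrt\epsilon$. We now exclude this. For a function
$v$ on $\R^d$ and a density $f$, define
\[
\MA_\epsilon[v,f](y)=\int_{\R^d}
\frac{e^{(x\cdot y-v(y))/\epsilon}}
{\int_{\R^d}e^{(x\cdot y'-v(y'))/\epsilon}\d y'}\,f(x)\d x.
\]
This is the entropic counterpart of $f(\nabla v)\det D^2v$; compare \cite{Be}.
The substitutions $x=\nabla v(y)+\sqrt\epsilon\,\xi$ and
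$y'=y+\sqrt\epsilon\,\zeta$ give
\begin{equation}\label{eq:MA}
\MA_\epsilon[v,f](y)=\int\frac{f(\nabla v(y)+\sqrt\epsilon\,\xi)}{J(\xi)}\d\xi,
\qquad J(\xi)=\int e^{\xi\cdot\zeta-\mathcal B(\zeta)}\d\zeta,
\end{equation}
where
\[
\mathcal B(\zeta)=\int_0^1(1-t)\,D^2v(y+t\sqrt\epsilon\,\zeta)\,
\zeta\cdot\zeta\d t.
\]
If $D^2v=A$ and $f=1$, the value is $\det A$. For a Fourier variable $q$, we
write
\[
\ell_A(q)=1-e^{-A^{-1}q\cdot q}.
\]

\begin{theorem}[Liouville Theorem]\label{thm:liouville}
Let $A_i$ be symmetric positive definite matrices and let $a_i>0$ be
constants. Let $h_i\in C^\infty(\R^d)$ satisfy $\sum_i\lambda_ih_i=0$ and
\begin{equation}\label{eq:growth}
|\nabla h_i(y)-\nabla h_i(y')|\le C(1+|y-y'|)^{1/4}
\qquad\text{for all }y,y'.
\end{equation}
Put $V_i=\frac12A_iy\cdot y+h_i$. If $\varrho=\MA_1[V_i,a_i]$ does not depend
on $i$, then every $h_i$ is affine.
\end{theorem}

\begin{proof}
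Set $g_i=\nabla h_i$, so that $\sum_i\lambda_ig_i=0$. For $R\ge1$, introduce
a translation-invariant norm and an energy:
\[
\|F\|_R=\sup_y\fint_{B_R(y)}|F|,
\qquad
\mathcal D(R)=\sum_i\Big\|\int_{|\zeta|\le2}
|g_i(\cdot+\zeta)-g_i|^2\d\zeta\Big\|_R.
\]
We show that $\mathcal D(R)$ decays faster than every power of $R$. The index
$i$ is omitted when it is fixed.

\emph{Step 1: kernel bounds.} Let
$b_y(\zeta)=h(y+\zeta)-h(y)-g(y)\cdot\zeta$. By \eqref{eq:growth},
$|b_y(\zeta)|\le C(1+|\zeta|)^{5/4}$. For $0\le t\le1$, the function $J$ in
\eqref{eq:MA} associated with $\frac12Ay\cdot y+th$ satisfies
\[
\log J_{y,t}(\xi)=\tfrac12A^{-1}\xi\cdot\xi+O\big((1+|\xi|)^{5/4}\big).
\]
In particular $\varrho$ is bounded above and below. Let $\E_{y,t}$ denote
expectation for the law of $(\xi,\zeta)$ with density proportional to
\[
J_{y,t}(\xi)^{-2}\exp\big(\xi\cdot\zeta-\tfrac12A\zeta\cdot\zeta
-tb_y(\zeta)\big).
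\]
The quadratic part of its logarithm is negative definite. Thus the density of
$\zeta$ lies between $ce^{-C|\zeta|^2}$ and $Ce^{-c|\zeta|^2}$, uniformly in
$y$ and $t$.

For $t=1$, the point $y'=y+\zeta$ is obtained by drawing first $x$ given $y$
and then $y'$ given $x$, under the density $ae^{x\cdot y-U(x)-V(y)}$. Here
$U(x)=\log\int e^{x\cdot y-V(y)}\d y$. The density of $y'$ is
$\mathcal K(y,y')/\varrho(y)$, where
\[
\mathcal K(y,y')=a\int e^{x\cdot(y+y')-2U(x)-V(y)-V(y')}\d x
\]
is symmetric and has two-sided Gaussian bounds. Integration by parts shows
that $\nabla V(y')$ has conditional mean $x$, and that $\nabla U(x)$, hence
also $y'$, has mean $y$. Since
$\nabla\log\varrho(y)=\E_{y,1}[x]-\nabla V(y)$, we obtain
\begin{equation}\label{eq:differentiated}
\nabla\varrho(y)=\int\big(g_i(y')-g_i(y)\big)\mathcal K_i(y,y')\d y'
\qquad\text{for every }i.
\end{equation}

\emph{Step 2: an energy inequality.} Let $G_i=g_i-\bar g_i$, where the
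constant vectors $\bar g_i$ satisfy $\sum_i\lambda_i\bar g_i=0$. Let $\chi$
equal one on $B_{3R}(y_1)$, vanish outside $B_{4R}(y_1)$, and satisfy
$|\nabla\chi|\le C/R$. Multiply \eqref{eq:differentiated} by
$\lambda_i\chi^2G_i$, sum over $i$, and integrate. The left side cancels.
Symmetry of the kernels gives
\begin{multline*}
\sum_i\lambda_i\iint|(\chi G_i)(y)-(\chi G_i)(y')|^2\,\mathcal K_i\\
=\sum_i\lambda_i\iint G_i(y)\cdot G_i(y')\,(\chi(y)-\chi(y'))^2\,\mathcal K_i.
\end{multline*}
Choosing $\bar g_i=g_i(y_1)$ and using \eqref{eq:growth}, we find
\begin{equation}\label{eq:start}
\mathcal D(R)\le CR^{-3/2}.
\end{equation}
For constants that do not depend on $y_1$, the same identity gives
\begin{equation}\label{eq:reverse}
\mathcal D(R)\le CR^{-2}\sum_i\big\||g_i-\bar g_i|^2\big\|_R.
\end{equation}

\emph{Step 3: the energy controls the nonlinearity.} For every $\zeta$,
\begin{equation}\label{eq:increments}
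\big\||g(\cdot+\zeta)-g|^2\big\|_R\le C(1+|\zeta|)^2\mathcal D(R).
\end{equation}
For $|\zeta|\le1$, this follows by comparing $g(y+\zeta)$ and $g(y)$ with
$g(y')$ and averaging over $y'\in B_1(y)$. Larger increments are divided into
steps of length at most one. Hence
$\|b_\cdot(\zeta)^2\|_R\le C(1+|\zeta|)^4\mathcal D(R)$.

The function $t\mapsto\log\int J_{y,t}^{-1}\d\xi$ has first derivative
$\E_{y,t}[b_y]$. Its second derivative is
\[
\Var_{y,t}\big(\E_{y,t}[b_y\mid\xi]\big)
-\E_{y,t}\big[\Var_{y,t}(b_y\mid\xi)\big],
\]
which is at most $\E_{y,t}[b_y^2]$ in absolute value. At $t=0$ the vector
$\zeta$ is a centered Gaussian with covariance $2A^{-1}$. Taylor's formula and
Step 1 now give
\begin{equation}\label{eq:expansion}
\log\varrho=\log(a_i\det A_i)-\ell_{A_i}(D)h_i+N_i,
\qquad \|N_i\|_R\le C\mathcal D(R),
\end{equation}
where $\ell_{A_i}(D)$ is the Fourier multiplier with symbol $\ell_{A_i}$.

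\emph{Step 4: improvement of the decay.} Suppose that
$\mathcal D(R)\le CR^{-b}$ for some $b>1$. All terms in \eqref{eq:expansion}
are tempered distributions. Eliminate $\log\varrho$ by means of
$\sum_i\lambda_ih_i=0$. Away from $q=0$, this yields
\[
\widehat h_i=\frac1{\ell_{A_i}}\bigg(\widehat N_i
-\frac{\sum_l\lambda_l\ell_{A_l}^{-1}\widehat N_l}
{\sum_l\lambda_l\ell_{A_l}^{-1}}\bigg).
\]
On bounded sets, the derivatives of order $n$ of these multipliers are
$O(|q|^{-2-n})$.

Take a Schwartz function $\Phi$ whose Fourier transform has compact support
and equals one near the origin. Put $\Phi_j=2^{-jd}\Phi(2^{-j}\cdot)$ and
$\Lambda_jg=(\Phi_j-\Phi_{j+1})*g$ for $j\ge0$. By the symbol bounds,
$\Lambda_jg_i$ is a sum of convolutions of the $N_l$ with kernels bounded by
$C2^{j}2^{-jd}(1+2^{-j}|y|)^{-d-1}$. Therefore
\[
\|\Lambda_jg\|_R\le C2^jR^{-b},\qquad
\|\Lambda_jg\|_\infty\le C2^j\sum_l\|N_l\|_{2^j}\le C2^{j(1-b)}.
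\]
The series $\sum_j\Lambda_jg$ converges uniformly, and hence so does the
sequence $\Phi_j*g$. By \eqref{eq:growth}, the gradient of $\Phi_j*g$ is
$O(2^{-3j/4})$, so its limit is a constant $\bar g$. These constants satisfy
$\sum_i\lambda_i\bar g_i=0$. The function $\Phi*g-\bar g$ is bounded, and
\[
\|\Phi*g-\bar g\|_R\le C\sum_{j\ge0}2^j\max(R,2^j)^{-b}\le CR^{1-b}.
\]
By boundedness, its square satisfies the same estimate. In addition,
\eqref{eq:increments} gives $\||g-\Phi*g|^2\|_R\le C\mathcal D(R)$. Thus
$\||g-\bar g|^2\|_R\le CR^{1-b}$, and \eqref{eq:reverse} gives
$\mathcal D(R)\le CR^{-b-1}$.

Starting from \eqref{eq:start}, finitely many repetitions give
$R^d\mathcal D(R)\to0$. The total energy of each $g_i$ is then zero, so $g_i$
is constant.
\end{proof}

\begin{proposition}[Pointwise Control of the Hessians]\label{prop:hessian}
In the setting of Proposition~\ref{prop:flat}, with $\sigma$ small,
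\[
\limsup_{\epsilon\to0}\ \sup_{B_{R_0/2}(y_0)}|D^2v_i-A_i^0|\le\sigma.
\]
\end{proposition}

\begin{proof}
Take $\epsilon_n\to0$ and $y_n\in B_{R_0/2}(y_0)$. Rescale by
$\sqrt{\epsilon_n}$ about $y_n$ and the points
$T_i^{y_n,L\sqrt{\epsilon_n}}y_n$, so that the parameter becomes one. Subtract
a constant from $v_i$ and $w_i$, and add it to $u_i$, so that $v_i(0)=0$. By
\eqref{eq:mean} and \eqref{eq:micro}, along a subsequence $v_i\to V_i$ and
$\rho\to\varrho$ in $C^\infty_\loc(\R^d)$. The Hessians $D^2V_i$ are bounded,
and $\sum_i\lambda_iV_i=\frac12|y|^2$. We may also assume that the rescaled
$f_i$ converge locally uniformly to constants $a_i>0$.

We first pass to the limit in the equations. The gradients $\nabla w_i$ are
locally bounded, uniformly in $n$. So are the gradients $\nabla u_i$. Indeed,
Lemma~\ref{lem:local} at any fixed scale $R\ge L$ gives $|\nabla u_i|\le CR$
on $T_i(B_{7R})$, and by \eqref{eq:mean} this set contains
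$B_{R/M}(\nabla w_i(0))$. Both families of conditional laws thus have locally
uniformly bounded exponential moments. The tails of the two integrals in
\eqref{eq:transforms} are uniformly negligible, and we conclude that
$\varrho=\MA_1[V_i,a_i]$ for every $i$.

Next we check the growth condition. By \eqref{eq:campanato}, for every $y$ and
$R\ge L$ there is a model $T$, with matrices within $\sigma$ of $A_i^0$, such
that
\[
\fint_{B_R(y)}|\nabla V_i-T_i|^2\le C.
\]
For two nested balls of comparable radius, the corresponding matrices differ
by $O(1/R)$. As $R\to\infty$ they therefore converge, with error $O(1/R)$, to
matrices $A_i$ independent of $y$. We have $|A_i-A_i^0|\le\sigma$ and
$\sum_i\lambda_iA_i=I$. The Lipschitz map $\nabla V_i-A_iy$ has bounded mean
oscillation, so its increments are $O(\log(2+|y-y'|))$.

Theorem~\ref{thm:liouville} now gives $D^2V_i=A_i$. In the original variables,
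$D^2v_i(y_n)\to A_i$ along the subsequence, which proves the claim.
\end{proof}

\section{Uniform Schauder Estimates}\label{sec:schauder}

The linearization of $\log\MA_\epsilon$ has order two at low frequencies and
order zero at high frequencies. Applying $1-\epsilon\Delta$ restores order two
throughout. For $M^{-1}I\le A\le MI$, let $\mathcal L_A$ be the multiplier
with symbol
\[
\mathfrak a_A(q)=\epsilon^{-1}(1+\epsilon|q|^2)\,\ell_A(\sqrt\epsilon\,q).
\]
By scaling to $\epsilon=1$, we have, uniformly in $\epsilon$,
\begin{equation}\label{eq:symbol}
\mathfrak a_A(q)\ge c|q|^2,\qquad
|D^n\mathfrak a_A(q)|\le C_n|q|^{2-n}\quad(n\ge0).
\end{equation}
In this section $C_*$ denotes constants that depend only on $d$, $s$, $M$, and
the weights. In particular they do not depend on $\sigma$.

\begin{lemma}[Expansion of the Operator]\label{lem:operator}
Let $Q$ be a quadratic polynomial with Hessian $A$, let
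$h\in C_c^\infty(B_1)$ and $F\in C^s(\R^d)$, and let $0<\epsilon\le1$. Suppose
that $\|h\|_{C^2}+\|F\|_\infty\le\sigma$, with $\sigma$ small in terms of $d$
and $M$. Put $\tilde v=Q+h$. Then
\begin{gather*}
(1-\epsilon\Delta)\log\MA_\epsilon[\tilde v,e^F]
=\log\det A-\mathcal L_Ah+N,\\
\|\mathcal L_Ah\|_\infty\le C_*,\qquad
\|N\|_{C^s(\R^d)}\le C_*\sigma\|h\|_{C^{s+2}}+C,
\end{gather*}
where $C$ depends also on $\sigma$ and $\|F\|_{C^s}$.

Let $\tilde u(x)=\epsilon\log\int_{\R^d}e^{(x\cdot y-\tilde v(y))/\epsilon}\d y$.
Then $\nabla\tilde u\circ\nabla\tilde v=\id+O(\sqrt\epsilon)$. The $C^s$ norms
of $\log\MA_\epsilon[\tilde v,e^F]$ and $D^2\tilde u$ are bounded in terms of
$\|h\|_{C^{s+2}}$ and $\|F\|_{C^s}$, uniformly in $\epsilon$.
\end{lemma}

\begin{proof}
Consider the maps
\[
\mathsf H(y)=D^2h(y+\sqrt\epsilon\,\cdot),\qquad
\mathsf F(y)=F(\nabla\tilde v(y)+\sqrt\epsilon\,\cdot),
\]
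with values in spaces of bounded continuous functions with the supremum norm.
In \eqref{eq:MA}, the function $J=J_{\mathsf H}$ depends only on $A$ and
$\mathsf H(y)$. Differentiating the definition of $\MA_\epsilon$ twice gives
\[
(1-\epsilon\Delta)\log\MA_\epsilon[\tilde v,e^F](y)
=\mathcal G(\mathsf H(y),\mathsf F(y)),
\]
where
\[
\mathcal G(\mathsf H,\mathsf F)=\log\int\frac{e^{\mathsf F}}{J_{\mathsf H}}\d\xi
+\tr\big(A+\mathsf H(0)\big)-\tr\Cov(\xi),
\]
and the covariance refers to the law proportional to
$e^{\mathsf F}/J_{\mathsf H}$. The functional $\mathcal G$ does not depend on
$\epsilon$.

We claim that each term of $\mathcal G$ is smooth near $(0,0)$, with bounded
derivatives of every order. There we have
\begin{equation}\label{eq:gaussian}
c|\zeta|^2\le\mathcal B(\zeta)\le C_*|\zeta|^2,\qquad
ce^{c|\xi|^2}\le J_{\mathsf H}(\xi)\le C_*e^{C_*|\xi|^2}.
\end{equation}
The law proportional to $e^{\xi\cdot\zeta-\mathcal B(\zeta)}$ has $n$th
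moments $O((1+|\xi|)^n)$. Derivatives of $\log J_{\mathsf H}$ with respect to
$\mathsf H$ are cumulants, under this law, of functions of quadratic growth.
They grow at most polynomially in $\xi$. The Gaussian decay of
$1/J_{\mathsf H}$ justifies differentiation under the integrals and proves the
claim.

We have $\mathcal G(0,0)=\log\det A$. The computation of the first derivative
in Step 3 of the proof of Theorem~\ref{thm:liouville}, after scaling, shows
that $D_1\mathcal G(0,0)\mathsf H(y)=-\mathcal L_Ah(y)$. This also bounds
$\mathcal L_Ah$. Hence
\[
N=D_2\mathcal G(0,0)\mathsf F+\mathcal R(\mathsf H,\mathsf F),
\]
where $\mathcal R$ is smooth and vanishes to second order at the origin. We
use the standard interpolation and composition inequalities in H\"older spaces
\cite[Appendix A]{Ho}; the interpolation inequalities extend to Banach-valued
maps by duality. With the chain rule they give
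\begin{gather*}
\|\mathcal R(\mathsf H,\mathsf F)\|_{C^s}
\le C_*\|(\mathsf H,\mathsf F)\|_\infty\|(\mathsf H,\mathsf F)\|_{C^s},\\
\|\mathsf F\|_{C^s}\le C(1+\|h\|_{C^{s+1}})\le\sigma\|h\|_{C^{s+2}}+C.
\end{gather*}
Since $\|\mathsf H\|_{C^s}\le C_*\|h\|_{C^{s+2}}$, the estimate for $N$
follows.

The first term of $\mathcal G$ is $\log\MA_\epsilon[\tilde v,e^F]$, which
gives its $C^s$ bound. Finally, under the law proportional to
$e^{-\mathcal B(\zeta)}$,
\[
\nabla\tilde u(\nabla\tilde v(y))=y+\sqrt\epsilon\,\E[\zeta],\qquad
D^2\tilde u(\nabla\tilde v(y))=\Cov(\zeta).
\]
This covariance is a smooth function of $\mathsf H(y)$, and $\nabla\tilde v$
is a bi-Lipschitz diffeomorphism whose derivative is bounded in $C^s$. The
remaining assertions follow.
\end{proof}

\begin{proposition}[Local Schauder Estimate]\label{prop:schauder}
Every $y_0\in\Omega$ has a neighborhood on which the $D^2v_i$ are bounded in
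$C^s$, uniformly for small $\epsilon$.
\end{proposition}

\begin{proof}
Let $\sigma$ be small, to be fixed at the end, and put $U=B_{R_0/2}(y_0)$. By
Proposition~\ref{prop:hessian}, $|D^2v_i-A_i^0|\le2\sigma$ on $U$ for small
$\epsilon$. We show that every ball $B_R(y_1)\subset U$ satisfies
\begin{equation}\label{eq:absorb}
R^s\sum_i[D^2v_i]_{s,B_{R/16}(y_1)}
\le C_*\sigma R^s\sum_i[D^2v_i]_{s,B_R(y_1)}+C.
\end{equation}
If $R$ is at most a fixed multiple of $\sqrt\epsilon$, this follows from
\eqref{eq:micro}. Otherwise let $T=T^{y_1,R}$ and rescale so that
$(y_1,R)=(0,1)$ and $T_i0=0$. We may assume that the new parameter, still
called $\epsilon$, is below any fixed threshold.

\emph{Step 1: extension to $\R^d$.} Choose $\chi\in C_c^\infty(B_1)$ equal to
one on $B_{1/2}$, and set
\begin{gather*}
Q_i(y)=v_i(0)+\nabla v_i(0)\cdot y+\tfrac12A_i^0y\cdot y,\qquad
h_i=\chi(v_i-Q_i),\\
F_i(x)=\chi\big(\tfrac12T_i^{-1}x\big)\log\frac{f_i(x)}{f_i(0)}.
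\end{gather*}
Then $\|h_i\|_{C^2}+\|F_i\|_\infty\le C_*\sigma$ and $\|F_i\|_{C^s}\le C$. By
interpolation,
\begin{equation}\label{eq:h-norm}
\|h_i\|_{C^{s+2}}\le C_*\big([D^2v_i]_{s,B_1}+1\big).
\end{equation}
By the last equation in \eqref{eq:system}, $\bar h=\sum_i\lambda_ih_i$ is
bounded in $C^{s+2}$. We claim that
\begin{equation}\label{eq:extension}
\log\rho=\log f_i(0)+\log\MA_\epsilon[Q_i+h_i,e^{F_i}]+e_i,
\qquad\|e_i\|_{C^j(B_{1/4})}\le C_j
\end{equation}
for every $j$.

Fix a small $\tau$ depending only on $d$, $M$, and the weights, and take
$\sigma$ small enough for Lemma~\ref{lem:local}. By \eqref{eq:system},
\eqref{eq:density}, and \eqref{eq:mean},
\begin{equation}\label{eq:v-close}
|\nabla v_i-T_i|\le5M\tau\qquad\text{on }B_1.
\end{equation}
Let $y\in B_{1/4}$. Both $\rho(y)$ and
$f_i(0)\MA_\epsilon[Q_i+h_i,e^{F_i}](y)$ are given by an outer integral in $x$
containing an inner integral in $y'$. Restrict these integrals to
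$x\in T_i(B_{\sqrt\tau}(y))$ and $y'\in B_{1/2}$. The two restricted
expressions coincide. For $\rho(y)$, the relative error is
$O(e^{-c/\epsilon})$ by \eqref{eq:tail-x} and \eqref{eq:tail-y}. For the
second expression use \eqref{eq:MA} and \eqref{eq:v-close}. The omitted $x$
have $|\xi|\ge c\sqrt{\tau/\epsilon}$, the retained $x$ have
$|\xi|\le2M\sqrt{\tau/\epsilon}$, and the omitted $y'$ have
$|\zeta|\ge1/(4\sqrt\epsilon)$. For small $\tau$, \eqref{eq:gaussian} again
gives a relative error $O(e^{-c/\epsilon})$.

Thus $|e_i|\le Ce^{-c/\epsilon}$ on $B_{1/4}$. Each derivative of $e_i$ is
bounded by a power of $1/\epsilon$, by \eqref{eq:micro} and the boundedness of
the cumulants of $\xi$. Interpolation proves \eqref{eq:extension}.

\emph{Step 2: the linear system.} Write
$\mathfrak a_i=\mathfrak a_{A_i^0}$ and
$g_i=\mathcal L_{A_i^0}h_i-\mathcal L_{A_1^0}h_1$. These are Schwartz
functions $g_i$. Apply $1-\epsilon\Delta$ to \eqref{eq:extension} and subtract
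the equation for $i=1$. Lemma~\ref{lem:operator} gives
\begin{equation}\label{eq:g-bound}
\|g_i\|_\infty\le C,\qquad
\|g_i\|_{C^s(B_{1/4})}\le C_*\sigma\sum_l\|h_l\|_{C^{s+2}}+C.
\end{equation}
Solving for $h_i$, we have
\[
\widehat h_i=\frac1{\mathfrak a_i}\bigg(\widehat g_i
+\frac{\widehat{\bar h}-\sum_l\lambda_l\widehat g_l/\mathfrak a_l}
{\sum_l\lambda_l/\mathfrak a_l}\bigg).
\]
By \eqref{eq:symbol}, $D^2h_i$ is obtained from the $g_l$ and $\Delta\bar h$
by multipliers whose symbols have $n$th derivatives $O(|q|^{-n})$, uniformly
in $\epsilon$. Such a multiplier $\mathsf T$ is bounded for the seminorm
$[\,\cdot\,]_{s,\R^d}$. Away from the origin its kernel is smooth, with $n$th
derivatives $O(|y|^{-d-n})$; see \cite[Chapter 2]{BCD} and
\cite[Chapter VI]{St}. Splitting a function $g$ by a cutoff therefore gives
\[
[\mathsf Tg]_{s,B_{1/16}}\le C_*\big(\|g\|_{C^s(B_{1/4})}+\|g\|_\infty\big).
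\]
With \eqref{eq:g-bound} and \eqref{eq:h-norm}, this proves \eqref{eq:absorb}.

\emph{Step 3: absorption.} We finish as in \cite{Si}. Let $\mathcal N$ be the
supremum of the left side of \eqref{eq:absorb} over all balls with
$B_{2R}(y_1)\subset U$. It is finite for each $\epsilon$ by \eqref{eq:micro}.
For such a ball, every $y\in B_R(y_1)$ satisfies $B_R(y)\subset U$. Dividing
segments into boundedly many pieces of length less than $R/32$, we get
$R^s\sum_i[D^2v_i]_{s,B_R(y_1)}\le C_*\mathcal N$. Thus
$\mathcal N\le C_*\sigma\mathcal N+C$. Fixing $\sigma$ with
$C_*\sigma\le\frac12$ bounds $\mathcal N$ independently of $\epsilon$. In
particular, the asserted bound holds on $B_{R_0/4}(y_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $y_0\in\Omega$. Repeat Step 1 above on the fixed ball $B_{R_0/4}(y_0)$,
for which $T=T^0$, and use the rescaled variables. The functions $h_i$ are now
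bounded in $C^{s+2}$. By \eqref{eq:extension} and Lemma~\ref{lem:operator},
$\log\rho$ is bounded in $C^s(B_{1/4})$.

The comparison of the inner integrals in that step also gives
$u_i-\tilde u_i=O(e^{-c/\epsilon})$ on $T_i(B_{1/4})$. Each derivative of this
difference is bounded by a power of $1/\epsilon$. By interpolation, the
difference tends to zero in every $C^j$ norm. Hence $\nabla u_i$ is bounded in
$C^{s+1}(T_i(B_{1/4}))$. For small $\tau$, \eqref{eq:v-close} shows that
$\nabla v_i$ maps $B_{1/8}$ into $T_i(B_{1/5})$, and
\[
\nabla u_i\circ\nabla v_i=\id+O(\sqrt\epsilon)\qquad\text{on }B_{1/8}.
\]

The Arzel\`a--Ascoli theorem and Lemma~\ref{lem:weak} now give the stated
local convergence of $\rho$ and $\nabla u_i$, and the limits inherit the
bounds. Any subsequential limit $\mathcal T_i$ of $\nabla v_i$ is of class
$C^{s+1}$ and satisfies $S_i\circ\mathcal T_i=\id$. It is thus a continuous
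selection of $\partial w_i^0$, and so equals $\nabla w_i^0$. This identifies
the limit of the whole family. The matrices $D\mathcal T_i$ are symmetric and
positive definite, and $\sum_i\lambda_i\mathcal T_i=\id$ by
\eqref{eq:system}. At each point near $y_0$, the tangent affine maps of the
$\mathcal T_i$ therefore form a model as in Definition~\ref{def:regular}.
Hence $\Omega$ is open, and it has full mass by Lemma~\ref{lem:ae}.

The map $\nabla w_i^0$ is a local diffeomorphism on $\Omega$ with left inverse
$S_i$. Its image $\Omega_i$ is open and has full $\nu_i$-mass. Finite
coverings give \eqref{eq:main} for small $\epsilon$. For $\epsilon$ bounded
away from zero, the cumulant formulas bound all derivatives of $u_i$ and $w_i$
of positive order. The remaining bounds then follow from \eqref{eq:system},
\eqref{eq:density}, and $\int\rho=1$.
\end{proof}

\section{Convergence Rates and Dependence on the Reference}\label{sec:rates}

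Theorem~\ref{thm:main} converts error estimates in a weak distance into
pointwise estimates for all derivatives. The next lemma supplies a weak
estimate. It is in the spirit of \cite{CDM}. Its proof combines the
Laplace-transform approach to transport--entropy inequalities \cite{BG} with
the integral bound on the Hessian of a convex function, which is used for a
similar purpose in \cite{CPT}.

\begin{lemma}[Quadratic Growth]\label{lem:growth}
Suppose that $f_1\in BV(\R^d)$ and put
$\Theta=\operatorname{diam}(Y)\,|Df_1|(\R^d)$. Every feasible tuple
$\boldsymbol\gamma'$ with common marginal $\nu'$ satisfies
\[
\mathcal F_\epsilon(\boldsymbol\gamma')-\min\mathcal F_\epsilon
\ge\frac{\lambda_1}{2\Theta}W_1^2(\nu',\nu_\epsilon).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:gibbs}, the left side equals
$\epsilon\sum_i\lambda_i\KL(\gamma_i'\mid\gamma_i)$; this is the gap identity
of \cite{G}. For a $1$-Lipschitz function $g$, put
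\[
u_t(x)=\epsilon\log\int_Ye^{(x\cdot y-v_1(y)+tg(y))/\epsilon}\d y.
\]
Under the corresponding conditional law,
$\partial_t^2u_t=\Var(g)/\epsilon\le\tr\Cov(y)/\epsilon=\Delta u_t$. Since
$\nabla u_t$ takes values in $Y$, integration by parts gives
$\int f_1\Delta u_t\le\Theta$. The variational formula for entropy, applied
conditionally on $x$, yields
\[
\epsilon\KL(\gamma_1'\mid\gamma_1)
\ge t\int g\d\nu'-\int(u_t-u_{t=0})\d\nu_1
\ge t\int g\d(\nu'-\nu_\epsilon)-\tfrac12\Theta t^2.
\]
Optimize over $t$ and $g$.
\end{proof}

\begin{theorem}[Rates in Smooth Norms]\label{thm:rates}
Assume \textup{(A1)} and \textup{(A2)}, with $f_i\in C^\infty(O_i)$ for all
$i$ and $f_1\in BV(\R^d)$. For every closed ball $K\subset\Omega$, integer
$m\ge0$, and $a\in(0,1)$, there is $C$ such that
\[
\|\rho_\epsilon-\rho_0\|_{C^m(K)}\le C\epsilon^{a/2},
\qquad0<\epsilon\le1.
\]
Let $\eta'=r'\d y$ be another reference on $Y$ satisfying \textup{(A1)}, with
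$\log(r'/r)$ Lipschitz. Its barycenter density satisfies
\[
\|\rho_\epsilon-\rho_\epsilon'\|_{C^m(K)}\le C\epsilon^{a},
\]
with $C$ depending also on $\eta'$.
\end{theorem}

\begin{proof}
Applying Lemma~\ref{lem:growth} to the tuple of Lemma~\ref{lem:weak} gives
\[
W_1(\nu_\epsilon,\nu_0)\le C\sqrt{\epsilon\log(2/\epsilon)}.
\]
For two references, test each problem with the optimizer of the other and add
the two inequalities:
\[
\frac{\lambda_1}{\Theta}W_1^2(\nu_\epsilon,\nu_\epsilon')
\le\epsilon\int\log(r'/r)\d(\nu_\epsilon'-\nu_\epsilon).
\]
Hence $W_1(\nu_\epsilon,\nu_\epsilon')\le C\epsilon$.

Let $F$ be either difference of densities and let $W$ be the corresponding
$W_1$ distance. By Theorem~\ref{thm:main}, $F$ is bounded in every $C^n$ norm
on a slightly larger ball. Convolve $F$, at a small scale $t$, with a smooth
compactly supported kernel of integral one whose moments of orders
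$1,\ldots,n-1$ vanish. This gives
\[
\|F\|_{C^m(K)}\le C_n\big(t^{-m-d-1}W+t^n\big).
\]
Choose $t$ comparable to $W^{1/(n+m+d+1)}$ and take $n$ large.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For the quadratic cost and data satisfying (A1)--(A2), the continuity and
positivity found in \cite{G} hold locally uniformly in $\epsilon$ on an open
set that carries the Wasserstein barycenter. On this set the regularized
density has, uniformly in $\epsilon$, the H\"older regularity of the inputs,
and the potentials have two more derivatives. The set is determined by the
unregularized problem alone, so every admissible reference leads to the same
limit on the same set.

Several questions remain. We prove that the exceptional set has zero mass, but
give no bound on its dimension and no estimates up to the boundary of
$\Omega$. The rate $\epsilon^{a/2}$ in Theorem~\ref{thm:rates} is not claimed
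to be optimal. Gaussian examples \cite{JCG} suggest an error of order
$\epsilon$, and reaching it in general appears to require control near the
exceptional set. Other smooth costs and infinite families of inputs are not
covered here.

\end{document}
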